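\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}

\title{\bf What Scoring Buys in Random Forest Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

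\begin{abstract}
A best-scored random forest uses the labels to choose the size of each tree and to pick it from $k$ random candidates. We determine what these two choices gain over the class of \emph{all} voting forests whose partitions ignore the labels. The first gains no power of the sample size $n$. We construct a forest without scoring, pruning or tuning that competes with the best pruned tree. It loses a factor $4^{\sqrt{\log_2 n}}$ in sample size, up to logarithms, and no forest in the class loses less. The second choice does gain a power of $n$. If a $\gamma$-H\"older posterior depends on $s$ out of $d$ variables, the best rates have the form $n^{-\gamma/(2\gamma+D)}$ with explicit integers $D$. Without scoring, $D=d$ for averaging and $D\approx 2^{-1/s}d$ for voting. The best of $k$ candidates gives $D\approx(1-2^{-1/k})^{1/s}d$, which is optimal among candidates with large leaves. For large $d$, two candidates per tree therefore beat every purely random forest. The lower bounds rest on an anti-concentration inequality for positive combinations of majority votes.
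\end{abstract}

\section{Introduction}

A random forest \citep{Breiman01} uses the training labels in two ways: to build partitions and to label their cells. Much of the theory studies purely random forests \citep{Breiman00,Biau08}, which keep only the second use. Rates are known for many particular constructions \citep{Arlot14,Gao20,Mourtada20,Klusowski21}. They require a depth tuned to the distribution, and rates that reflect sparsity require that splits already favor the relevant variables \citep{Biau12}. Yet the appeal of trees is that they adapt to spatial heterogeneity and to sparsity \citep{Xu26}. It is natural to ask which of these abilities needs label-dependent partitions, and how much dependence it needs.

The best-scored random forest of \citet{Hang19} makes this question quantitative. Each of its trees is selected from $k$ purely random candidates by penalized empirical risk, which also fixes the number of splits. It was proposed as a more accurate version of the purely random forest. In the rates of that paper, however, $k$ affects only a constant, and there is no lower bound for forests without scoring.

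We compare scoring with all forests whose partitions ignore the labels, which we call \emph{label-blind}. Their cells may have any shape and may depend on the covariates. There are two main findings.

\emph{(i) Voting can replace the choice of tree size, at a price that we determine.} We give a label-blind forest that satisfies an oracle inequality with respect to all prunings of a tree. It attains the minimax exponent under the noise and margin-noise conditions of \citet{Hang19}, and adapts to both conditions and to the dimension of the decision boundary. Its loss in sample size is $4^{\sqrt{\log_2 n}}$ up to logarithmic factors, and we prove a matching lower bound for every label-blind forest. If the trees are averaged instead of voting, the loss is at least $\sqrt n$ up to logarithms.

\emph{(ii) Voting cannot replace the choice among candidates.} For a posterior that depends on $s$ unknown variables, we find the best exponent of any label-blind forest and show how each value of $k$ improves it. For example, let the posterior be a Lipschitz function of one out of three variables. The optimal excess risks are then
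\begin{center}
\begin{tabular}{ccc}
\toprule
label-blind, averaging & label-blind, voting & best of two, voting\\
\midrule
$n^{-1/5}$ & $n^{-1/4}$ & $n^{-1/3}$\\
\bottomrule
\end{tabular}
\end{center}
and the last is the minimax rate.

Section \ref{sec:prelim} defines the forests. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:error} contains the error analysis, and Section \ref{sec:counter} the distributions behind the lower bounds. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $(X_i,Y_i)$, $i\in[n]:=\{1,\dots,n\}$, $n\ge2$, be independent with law $\PP$ on $\X\times\{-1,1\}$, where $\X=[0,1]^d$. Write $\eta(x)=\PP(Y=1\mid X=x)$, $\mu=2\eta-1$ and $d\nu=|\mu|\,d\PP_X$. We set $\sign 0=0$. A classifier may take the value $0$, which counts as half an error, as a coin toss would. The excess risk of $g:\X\to\{-1,0,1\}$ is thus
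\[
\Ex(g)=\int\frac{1-g\,\sign\mu}{2}\,d\nu .
\]
For $I\subset[n]$, let $F_I=\sign(\sum_{i\in I}Y_i)$ be the majority label in $I$.

\subsection{Label-blind Trees and Forests}

Let $Z$ be a random variable independent of the data. A \emph{label-blind tree} predicts $g_Z(x)=F_{I_Z(x)}$, where the leaf $I_Z(x)\subset[n]$ is a measurable function of $x$, $X_1,\dots,X_n$ and $Z$.

\begin{definition}
A \emph{label-blind forest} is a classifier $f=\sign V$ with
\begin{equation}\label{eq:V}
V(x)=\sum_{\emptyset\ne I\subset[n]}w_I(x)F_I,
\end{equation}
where the weights $w_I(x)\in[0,\infty)$ are measurable functions of $x$, $X_1,\dots,X_n$ and $Z$. It is called \emph{averaging} if $w_I=0$ whenever $|I|>1$.
\end{definition}

The definition covers finite and infinite majority votes of uniform, centered, median, Mondrian and randomly oblique trees, with or without subsampling. It also covers the adaptive random partition of \citet{Hang19}, which uses only the covariates. A forest that averages leaf means and then takes the sign is averaging in this sense.

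\subsection{Best-scored Random Forest}

A \emph{best-of-$k$ forest} draws $mk$ label-blind trees with i.i.d.\ variables $Z$ and arranges them in $m$ groups of $k$. It selects one tree $g_t$ from each group and predicts $\sign(\sum_{t=1}^mg_t)$. In lower bounds the selection may be any function of the data and the candidates. The forest is \emph{best-scored} if $g_t$ has the smallest training error in its group. This is the rule of \citet{Hang19} when all candidates have the same number of splits.

A \emph{$(D,h)$-subspace tree}, with $1/h\in\mathbb N$, draws $D$ of the $d$ coordinates uniformly without replacement. It cuts each of them into intervals of length $h$ and labels the $h^{-D}$ cells by majority.

\subsection{Multi-depth Forest}

A \emph{hierarchy} is a sequence of measurable partitions $\A_0=\{\X\},\A_1,\dots$ in which every cell of $\A_\ell$ is the union of two cells of $\A_{\ell+1}$. The cell of depth $\ell$ containing $x$ is $A_\ell(x)$. A \emph{pruning} is a finite partition of $\X$ into cells of the hierarchy, called its leaves. The \emph{dyadic hierarchy} cuts at midpoints and cycles through the coordinates. A purely random tree grown forever is a random hierarchy.

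Fix an integer $J\ge1$ and put, for $u=0,\dots,J$,
\begin{equation}\label{eq:par}
\tau=\lceil32(J+1)^2\log n\rceil,\quad
\Lambda=(J+3)\tau4^J,\quad
\ell_u=J^2-(J-u)^2,\quad
n_u=\Big\lfloor\frac{n}{\tau4^u}\Big\rfloor .
\end{equation}
The \emph{multi-depth forest} is the majority vote of $m\ge\Lambda$ independent trees. Each tree draws a hierarchy $Z$ from a given law $\PP_Z$ and a level $u$ with probability proportional to $2^u$. It draws $n_u$ observations without replacement and labels the cells of $\A_{\ell_u}$ by their majority. Deeper trees are thus more numerous, but see fewer data. The forest is label-blind.

\section{Main Results and Statements}\label{sec:main}

\subsection{Fundamental Assumptions}

The first two assumptions go back to \citet{Tsybakov04} and \citet{Steinwart07}, and are those of \citet{Hang19}. Let $\X_{\pm1}=\{\pm\mu>0\}$. For $x\in\X_{\pm1}$ let $\Delta(x)$ be the $\ell_1$-distance from $x$ to $\X_{\mp1}$, and let $\Delta=0$ elsewhere.

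\begin{assumption}\label{as:noise}
For some $\alpha\in[0,\infty)$, $\PP_X(|\mu|\le t)\le c_\alpha t^\alpha$ for all $t>0$. We write $\vartheta=\alpha/(1+\alpha)$.
\end{assumption}

\begin{assumption}\label{as:margin}
For some $\beta>0$, $\nu(\Delta\le t)\le c_\beta t^\beta$ for all $t>0$.
\end{assumption}

\begin{assumption}\label{as:box}
For some $\rho\in[1,d]$ and all $j\ge0$, at most $c_\rho2^{j\rho}$ dyadic cubes of side $2^{-j}$ meet both $\X_1$ and $\X_{-1}$.
\end{assumption}

Every distribution satisfies Assumption \ref{as:noise} with $\alpha=0$ and Assumption \ref{as:box} with $\rho=d$. The case $\rho=d-1$ corresponds to the box-counting class of \citet{Scott06}.

\subsection{Oracle Inequality without Scoring}

For a hierarchy $Z$, let $\mathcal T_Z$ consist of all classifiers $g$ obtained by labeling with $\pm1$ the leaves of a pruning of depth at most $J^2$. Let $p(g)$ be the number of leaves.

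\begin{theorem}[Oracle inequality]\label{th:oracle}
Let Assumption \ref{as:noise} hold, and set
\[
O(Z)=\min_{g\in\mathcal T_Z}\Big\{4\Ex(g)+(36c_\alpha+37)\Big(\frac{\Lambda p(g)}{n}\Big)^{\frac1{2-\vartheta}}\Big\}.
\]
If the hierarchy $Z$ is deterministic, the multi-depth forest $f$ satisfies $\E\,\Ex(f)\le O(Z)$. For an arbitrary law $\PP_Z$ it satisfies $\E\,\Ex(f)\le2^{J+3}\,\E_ZO(Z)$.
\end{theorem}

Prunings of depth $O(\log n)$ require only $J=O(\sqrt{\log n})$. Both $\Lambda$ and $2^{J}$ are then $n^{o(1)}$.

\begin{theorem}\label{th:rates}
Let $f$ be the multi-depth forest with the dyadic hierarchy and $J=\lceil\sqrt{d\log_2n}\rceil$. Whenever Assumptions \ref{as:noise}--\ref{as:box} hold,
\[
\E\,\Ex(f)\le C(\Lambda/n)^{\frac{\beta}{\beta(2-\vartheta)+\rho}}=n^{-\frac{\beta}{\beta(2-\vartheta)+\rho}+o(1)},
\]
where $C$ depends only on $d$ and the parameters of the assumptions. If $c_\alpha,c_\rho\ge1$ and $c_\beta\ge2^\beta$, no learning method has a better worst-case exponent under these assumptions.
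\end{theorem}

\subsection{The Price of Not Scoring}

Let $\mathcal P_p$ be the set of distributions with uniform marginal for which $\mu$ is constant on the leaves of some dyadic pruning with at most $p$ leaves. If the pruning is known, majority labeling has expected excess risk at most $\sqrt{p/n}$. The factor in sample size that a method $f$ loses against this benchmark is
\[
\Pi_n(f)=\sup_{p\ge1}\ \sup_{\PP\in\mathcal P_p}\frac np\big(\E\,\Ex(f)\big)^2 .
\]

\begin{theorem}[Sharp price]\label{th:price}
Let $L=\lfloor\log_2n\rfloor$. There is a universal constant $C$ such that, for all sufficiently large $n$ and all $d$,
\[
C^{-1}L^{-14}\,4^{\sqrt L}\ \le\ \inf_f\Pi_n(f)\ \le\ CL^{5/2}\,4^{\sqrt L},
\]
where the infimum is over all label-blind forests. The upper bound holds for the dyadic multi-depth forest with $J=\lceil\sqrt L\rceil$. Every averaging label-blind forest has $\Pi_n(f)\ge L^{-11}\sqrt n$.
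\end{theorem}

The lower bounds use only regular histograms of unknown depth. Adapting to one global depth is therefore as costly, up to logarithms, as adapting to an arbitrary pruning.

\subsection{Learning Rates under Sparsity}

Fix $1\le s\le d$ and $\gamma\in(0,1]$. Let $\mathcal S$ be the set of distributions for which $\mu$ depends on at most $s$ coordinates and $|\mu(x)-\mu(x')|\le\|x-x'\|_\infty^\gamma$. The marginal is arbitrary, but our lower bounds use only the uniform one. Write $\mathcal R_n(f)=\sup_{\PP\in\mathcal S}\E\,\Ex(f)$. No method has $\mathcal R_n(f)$ of smaller order than $n^{-\gamma/(2\gamma+s)}$ \citep{Yang99}. Define
\[
\pi_j=\binom js\Big/\binom ds,\qquad
D_k=\min\big\{j\le d:(1-\pi_j)^k<1/2\big\}.
\]
Here $\pi_j$ is the probability that $j$ random coordinates include $s$ given ones. Constants in the next two theorems depend only on $d,s,\gamma,k$.

\begin{theorem}[Label-blind forests]\label{th:blind}
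\leavevmode
\begin{enumerate}
\item[(a)] The infimum of $\mathcal R_n(f)$ over averaging label-blind forests is of exact order $n^{-\gamma/(2\gamma+d)}$.
\item[(b)] If $\pi_{D_1-1}\neq1/2$, the infimum of $\mathcal R_n(f)$ over all label-blind forests is of exact order $n^{-\gamma/(2\gamma+D_1)}$.
\item[(c)] If $\pi_{D_1-1}=1/2$, the upper bound in (b) still holds. Every sequence of label-blind forests with polynomially many trees satisfies $\mathcal R_n(f)\ge c\,n^{-\gamma/(2\gamma+D_1)}(\log n)^{-d-2}$ for large $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Best-scored forests]\label{th:best}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge1$. The best-scored forest of $(D_k,h)$-subspace trees, with $k$ candidates, $h\asymp n^{-1/(2\gamma+D_k)}$ and $m\ge C\log n$, satisfies
\[
\mathcal R_n(f)\le Cn^{-\gamma/(2\gamma+D_k)} .
\]
\item[(b)] Let $k\ge2$. There are $K,c>0$ with the following property. Suppose that, under the uniform marginal, the candidates of a best-of-$k$ forest satisfy
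\begin{equation}\label{eq:leaf}
\Pr\big(|I_Z(X)|<Kn^{2\gamma/(2\gamma+D_k)}\big)\le1/K
\end{equation}
at an independent test point $X$. Then $\mathcal R_n(f)\ge cn^{-\gamma/(2\gamma+D_k)}$ for every $m$ and every selection rule.
\end{enumerate}
\end{theorem}

The trees in (a) satisfy \eqref{eq:leaf} for large $n$ if the constant in $h$ is large enough, so (b) is sharp. For fixed $s$ and $k$,
\[
D_k/d\to(1-2^{-1/k})^{1/s}\qquad(d\to\infty).
\]
Hence $D_2<D_1$ for all large $d$, and for $s=1$ this holds for all $d\ge2$. If $k\ge\binom ds$, then $D_k=s$ and the best-scored forest is minimax optimal.

\subsection{Comments and Discussions}

\citet{Hang19} obtain, with high probability, exponents arbitrarily close to $\beta/(\beta(2-\vartheta)+4d/0.22)$. Theorem \ref{th:rates}, which is stated in expectation, replaces $4d/0.22\approx18d$ by $\rho\le d$ and needs neither scores nor knowledge of $\alpha,\beta,\rho$. \citet{Gao20} prove the rate $n^{-1/(8d+2)}$ for Breiman's purely random classifier and Lipschitz posteriors. Mondrian forests are minimax optimal on H\"older classes when their lifetime is tuned, and become adaptive by label-dependent aggregation \citep{Mourtada20}.

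Guarantees relative to the best pruning or the best tree are known for exponential weighting \citep{Helmbold97} and for penalized empirical risk minimization \citep{Scott06,Blanchard07,Xu26}. These methods lose at most logarithmic factors, and all of them use the labels to select or weight partitions. What is new in Theorems \ref{th:oracle} and \ref{th:price} is that fixed weights suffice, and the exact cost of using them. The bound for averaging is a classification analogue of the failure of linear estimators to adapt spatially \citep{Donoho98}.

The multi-depth forest imitates the rule ``trust the smallest neighborhood with a significant majority'' of \citet{Balsubramani19}, which is related to the method of \citet{Lepski90}. It performs no test. Subsampling makes the votes of an insignificant level cancel, and the weights $2^u$ let a significant level outvote all coarser ones. The latter device is the standard representation of a decision list as a threshold function. The construction is designed for the theorem, and its constants are too large for practical use.

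Subspace trees are due to \citet{Ho98}, and they are the subject of the counterexample in \citet{Hang19}. Selecting the best projection or subspace in each group and then voting was studied by \citet{Cannings17} and \citet{Tian21}. The lower bounds for forests that we know concern particular constructions, single cells, or averaging in regression \citep{Arlot14,Klusowski21,Tan22,Bettinger25}. They do not cover \eqref{eq:V}, which is nonlinear in the labels. Theorems \ref{th:price} and \ref{th:blind} show that this nonlinearity changes the answer.

Some condition such as \eqref{eq:leaf} is needed when the selection rule is arbitrary. Let a candidate be an $(s,h)$-subspace tree with probability $\varepsilon<1/\binom ds$, and abstain otherwise. Rank the subspace with the smallest training error first, abstention second, and the other subspaces last. With $k=2$ the best subspace is selected with probability at least $\varepsilon/\binom ds$, and the others with total probability at most $\varepsilon^2$. The best subspace then wins the vote.

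\section{Error Analysis}\label{sec:error}

\subsection{Bounding the Approximation Error Term}

The expected vote of a cell $A$ at level $u$ of the multi-depth forest is
\[
\varphi_u(A)=\E\sign\Big(\sum_{i\le n_u}Y_i\eins_A(X_i)\Big).
\]
For a hierarchy $Z$ put $\Psi_Z(x)=\sum_{u=0}^J2^u\varphi_u(A_{\ell_u}(x))$.

\begin{proposition}\label{pr:approx}
Let Assumption \ref{as:noise} hold and $\Lambda\le n$. For every hierarchy $Z$ and $g\in\mathcal T_Z$ there is a set $B$ with
\[
\nu(B)\le4\Ex(g)+\big(36(c_\alpha+1)\Lambda p(g)/n\big)^{1/(2-\vartheta)}
\]
such that $\Psi_Z(x)\sign\mu(x)\ge3/4$ for all $x\notin B$ with $\mu(x)\ne0$.
\end{proposition}

\subsection{Bounding the Sample Error Term}

\begin{lemma}\label{le:sample}
Let $\Lambda\le n$, $\sigma\in\{-1,1\}$ and $\sigma\E_Z\Psi_Z(x)\ge1/2$. Then the multi-depth forest satisfies $\Pr(f(x)\ne\sigma)\le(J+2)/n$.
\end{lemma}

For the lower bounds we must bound the sample error from below. In the rest of this section, $Y_1,Y_2,\dots$ are independent signs with means $\mu_1,\mu_2,\dots$. We start with standard facts about one majority vote.

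\begin{lemma}\label{le:maj}
The function $\psi(\mu_1,\dots,\mu_r)=\E F_{[r]}$ is nondecreasing in each argument, and $|\psi|\le2\sqrt r\max_i|\mu_i|$. There are universal constants $0<c_1\le1\le C_1$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\max_i|\mu_i|\le1/2$, every value of $\sum_{i\le r}Y_i$ has probability at most $C_1/\sqrt r$, and $\partial_i\psi\le C_1/\sqrt r$.
\item[(b)] If $\max_i|\mu_i|\le1/(2\sqrt r)$, then $\partial_i\psi\ge c_1/\sqrt r$.
\end{enumerate}
\end{lemma}

A forest whose expected vote is wrong could conceivably be right with high probability. The next inequality rules this out, however its leaves overlap.

\begin{proposition}[Anti-concentration of votes]\label{pr:anti}
Let $|\mu_i|\le b\le1/2$ for all $i$, and let $V=\sum_Iw_IF_I$ with fixed weights $w_I\ge0$. Define
\[
\omega_I=\min\{1,2b\sqrt{|I|}\},\qquad W=\sum_Iw_I\omega_I,\qquad
v_i=\sum_{I\ni i}\frac{w_I}{\sqrt{|I|}},\qquad N=\|v\|_2 .
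\]
Then $|\E V|\le W$, and there are universal constants $c_0,C_0>0$ such that:
\begin{enumerate}
\item[(a)] if $N\ge C_0W$, then $\Pr(V\le-W)\ge c_0$;
\item[(b)] $\Pr(V\le\E V+\varepsilon W)\ge c_0\varepsilon^2$ for every $\varepsilon\in(0,1]$.
\end{enumerate}
\end{proposition}

\section{Two Families of Counterexamples}\label{sec:counter}

Both families place weak positive signals on a strongly negative background. A tree that does not isolate the signal tends to vote with the background.

\subsection{Unknown Depth}\label{sec:depth}

Take the uniform marginal and a depth $\ell$ of the dyadic hierarchy. Mark each cell of $\A_\ell$ independently with probability $\theta$. Let $\mu=a\in(0,1]$ on marked cells and $\mu=-1$ elsewhere. These distributions belong to $\mathcal P_{2^\ell}$. Let $\QQ_\ell$ be the experiment in which a test point $x$ is drawn uniformly, the marking is conditioned to include $A_\ell(x)$, and the data are then drawn. For $f=\sign V$, averaging over the marking gives
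\begin{equation}\label{eq:red1}
\sup_{\PP\in\mathcal P_{2^\ell}}\E\,\Ex(f)\ge\tfrac12\theta a\,\QQ_\ell(V(x)\le0).
\end{equation}

\subsection{Unknown Variables}\label{sec:vars}

Take the uniform marginal, $1/h\in\mathbb N$, $b=h^\gamma/8$ and $a=b/M$ with $M\ge1$. Draw $S\subset[d]$ uniformly with $|S|=s$. Cut $[0,1]^S$ into \emph{blocks} of side $h$, and give them independent marks $\xi_A\sim\mathrm{Bernoulli}(\theta)$. For $z_S$ in the block $A$, set
\[
\mu(z)=-b+(a+b)\,\xi_A\min\{1,4\operatorname{dist}_\infty(z_S,\partial A)/h\}.
\]
If $\|z-z'\|_\infty=\delta$, then $|\mu(z)-\mu(z')|\le2b\min\{1,4\delta/h\}\le\delta^\gamma$. So the distribution belongs to $\mathcal S$.

Draw $x$ uniformly from the points whose coordinates all have distance at least $h/4$ from $h\mathbb Z$. This set has volume $2^{-d}$. Condition the block of $x$ to be marked, draw the data, and call this experiment $\QQ$. Since $\mu(x)=a$,
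\begin{equation}\label{eq:red2}
\mathcal R_n(\sign V)\ge2^{-d-1}\theta a\,\QQ(V(x)\le0).
\end{equation}

Fix $D\in[d]$. An index $i$ \emph{shares} coordinate $j$ if the $j$th coordinates of $X_i$ and $x$ lie in the same grid interval. It is \emph{close} if it shares at least $D$ coordinates. The expected number of close indices is at most $2^dnh^D$. An index is \emph{cold} if it is close or $X_i$ lies in an unmarked block.

\begin{lemma}\label{le:cold}
Fix $x,X_1,\dots,X_n$ and a nonempty $I\subset[n]$. Let $G_I$ be the event that at least $|I|/(4d)$ indices in $I$ are cold. Under $\QQ$, its probability over $(S,\xi)$ is at least $1-\pi_{D-1}-2\theta$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{pr:approx}]
Let $A$ be a cell and $\sigma\in\{-1,1\}$ with $\sigma\int_A\mu\,d\PP_X\ge0$. Given which observations fall in $A$, their labels are i.i.d.\ and weakly favor $\sigma$. Hence $\sigma\varphi_u(A)\ge0$. With $q_\pm=\PP(X\in A,Y=\pm\sigma)$, Chernoff's bound shows that the vote differs from $\sigma$ with probability at most $(1-(\sqrt{q_+}-\sqrt{q_-})^2)^{n_u}$. Therefore, if $\PP_X(A)>0$,
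\begin{equation}\label{eq:chernoff}
\sigma\varphi_u(A)\ge1-2\exp\Big(-\frac{n_u(\int_A\mu\,d\PP_X)^2}{2\PP_X(A)}\Big).
\end{equation}

Let $\Omega=\{g\mu<0\}$, so that $\nu(\Omega)=\Ex(g)$. Consider the leaves of $g$ and their descendants down to depth $J^2$. Call such a cell \emph{spoiled} if $\nu(A\cap\Omega)>\nu(A)/3$. The maximal spoiled cells are disjoint, so the union of all spoiled cells has $\nu$-measure at most $3\Ex(g)$. An unspoiled cell on which $g=\sigma$ satisfies
\begin{equation}\label{eq:unspoiled}
\sigma\int_A\mu\,d\PP_X=\nu(A)-2\nu(A\cap\Omega)\ge\nu(A)/3 .
\end{equation}

For a leaf of depth $\ell$, let $u$ be minimal with $\ell_u\ge\ell$. Call its descendants of depth $\ell_u$ \emph{pieces} of level $u$. Since $\ell_u-\ell_{u-1}=2(J-u)+1$, the leaf has at most $4^{J-u}$ pieces. Since $n_u\ge n/(2\tau4^u)$, the sum of $1/n_u$ over all pieces of all leaves is at most $2\tau4^Jp(g)/n$.

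Call a piece \emph{faint} if $n_u\nu(A)^2\le18(J+3)\PP_X(A)$, and let $\Phi$ be the union of the faint pieces. The Cauchy--Schwarz inequality gives
\[
\nu(\Phi)^2\le36\,\Lambda\,p(g)\,\PP_X(\Phi)/n .
\]
Moreover $\PP_X(\Phi)\le c_\alpha t^\alpha+\nu(\Phi)/t$ for every $t>0$. If $\nu(\Phi)>0$, the choice $t=\nu(\Phi)^{1/(1+\alpha)}$ gives $\PP_X(\Phi)\le(c_\alpha+1)\nu(\Phi)^\vartheta$. Thus $\nu(\Phi)^{2-\vartheta}\le36(c_\alpha+1)\Lambda p(g)/n$.

Let $B$ be the union of $\Omega$, $\Phi$ and the spoiled cells. Its measure is as claimed. Take $x\notin B$ with $\sigma=\sign\mu(x)\ne0$, so that $g(x)=\sigma$, and let $u$ be the level of its piece. By \eqref{eq:chernoff} and \eqref{eq:unspoiled},
\[
\sigma\varphi_u(A_{\ell_u}(x))\ge1-2e^{-J-3}\ge1-2^{-J-2}.
\]
The deeper cells containing $x$ are unspoiled, so they contribute nonnegatively to $\sigma\Psi_Z(x)$. The coarser levels have total weight $2^u-1$. Hence
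\[
\sigma\Psi_Z(x)\ge2^u(1-2^{-J-2})-(2^u-1)\ge3/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:sample}]
Let $U_u$ be the conditional mean, given the data, of the vote at $x$ of a tree of level $u$. It is a $U$-statistic of order $n_u$, with kernel in $[-1,1]$ and mean $\E_Z\varphi_u(A_{\ell_u}(x))$. The inequality of \citet[Section 5]{Hoeffding63} bounds the probability of a one-sided deviation of size $t$ by $\exp(-\lfloor n/n_u\rfloor t^2/2)$. As $\lfloor n/n_u\rfloor\ge\tau4^u$, this is at most $1/n$ for $t=2^{-u}/(4(J+1))$.

So $\sigma\sum_u2^uU_u\ge1/4$ with probability at least $1-(J+1)/n$. Given such data, the $m$ votes multiplied by $\sigma$ are i.i.d.\ with mean at least $2^{-J-3}$. Their sum is nonpositive with probability at most $\exp(-m4^{-J}/128)\le1/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:maj}]
With $\Sigma=\sum_{j\ne i}Y_j$ we have
\[
\partial_i\psi=\Pr(\Sigma=0)+\tfrac12\Pr(|\Sigma|=1)\ge0 .
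\]
The Kullback--Leibler divergence from fair signs is at most $\sum_i\mu_i^2$, and $\psi(0)=0$. Pinsker's inequality gives the bound on $|\psi|$.

If $|\mu_j|\le1/2$, then $|\E e^{\mathrm{i}tY_j}|\le\exp(-\frac38\sin^2t)$. By Fourier inversion, a sum of $q$ such signs has point masses at most $C/\sqrt{q+1}$. This proves (a).

For (b), let $\Pr_0$ and $\E_0$ refer to fair signs. The event $E=\{|\Sigma|\le1\}$ is invariant under a global change of sign. By the inequality of arithmetic and geometric means,
\[
\Pr(E)=\E_0\Big[\eins_E\,\frac{\prod_j(1+\mu_jY_j)+\prod_j(1-\mu_jY_j)}2\Big]
\ge{\Pr}_0(E)\prod_j(1-\mu_j^2)^{1/2}.
\]
The last product is at least $\sqrt3/2$, and $\Pr_0(E)\ge c/\sqrt r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:anti}]
All constants in this proof are universal. Lemma \ref{le:maj} gives $|\E V|\le W$. We may assume $N>0$, since otherwise all weights vanish.

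We first show that $\Var V\le CN^2$. For $K\subset I$ we claim
\[
\Var\E[F_I\mid Y_K]\le C|K|/|I| .
\]
This is trivial if $|K|>|I|/2$. Otherwise, apply Lemma \ref{le:maj}(a) to the sum over $I\setminus K$. Changing one sign in $K$ changes the conditional mean by at most $C/\sqrt{|I|}$, and the Efron--Stein inequality gives the claim. Now $F_I$ and $F_{I'}$ are independent given $Y_{I\cap I'}$, so their covariance equals that of their conditional means. By Cauchy--Schwarz,
\[
\Cov(F_I,F_{I'})\le C|I\cap I'|/\sqrt{|I||I'|}.
\]
Summing with the weights $w_Iw_{I'}$ gives $\Var V\le CN^2$.

(a) Let $N\ge C_0W$ with $C_0\ge2$. Define $v'$ like $v$, using only the sets with $2b\sqrt{|I|}\le1$. The other sets have total weight at most $W$, so $\|v'\|_2\ge N-W\ge N/2$. For $i\in I$ we have $\Cov(F_I,Y_i)=(1-\mu_i^2)\,\partial_i\E F_I\ge0$. Lemma \ref{le:maj}(b) therefore gives $\Cov(V,Y_i)\ge\frac34c_1v_i'$. Put $\bar V=V-\E V$ and $G=\sum_iv_i(Y_i-\mu_i)$. Since $v_i\ge v_i'\ge0$,
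\[
\E[\bar VG]\ge\tfrac34c_1\|v'\|_2^2\ge cN^2 .
\]
On the other hand, $\|G\|_{L_4}\le CN$, and H\"older's inequality yields
\[
\E[\bar VG]\le\|\bar V\|_{L_1}^{1/2}\|\bar V\|_{L_2}^{1/2}\|G\|_{L_4}\le C\|\bar V\|_{L_1}^{1/2}N^{3/2}.
\]
So $\|\bar V\|_{L_1}\ge cN$. The negative part of $\bar V$ has mean $\|\bar V\|_{L_1}/2$ and second moment at most $CN^2$. By the Paley--Zygmund inequality, $\Pr(\bar V\le-c'N)\ge c_0$ for some $c',c_0>0$. If $C_0\ge2/c'$, then $V\le W-c'N\le-W$ on this event.

(b) If $N\ge C_0W$, this follows from (a), because $-W\le\E V$. Otherwise $W>0$ and $\Var V\le CW^2$. Cantelli's inequality then gives $\Pr(V\le\E V+\varepsilon W)\ge\varepsilon^2/(C+1)$. It remains to decrease $c_0$ if necessary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cold}]
Let $T$ be the set of coordinates $j$ for which at least $(1-\frac1{2d})|I|$ indices in $I$ share $j$ and are not close. If $|T|\ge D$, some index would share all coordinates in $T$ without being close, which is impossible. So $|T|\le D-1$, and $S\subset T$ has probability at most $\pi_{D-1}$.

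Suppose $j\in S\setminus T$. Then more than $|I|/(2d)$ indices in $I$ are close or do not share $j$. Those that do not share $j$ lie outside the block of $x$. Each of these indices thus fails to be cold with probability at most $\theta$. By Markov's inequality, at least half of them are cold with probability at least $1-2\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
If $\Lambda>n$, then $O(Z)\ge1$ and there is nothing to prove. Otherwise let $B_Z$ be the set from Proposition \ref{pr:approx} for a minimizer in $O(Z)$. Since $(J+2)/n\le(\Lambda/n)^{1/(2-\vartheta)}$,
\[
\nu(B_Z)+(J+2)/n\le O(Z).
\]
Put $B=\{x:\PP_Z(x\in B_Z)>2^{-J-3}\}$. As $|\Psi_Z|\le2^{J+1}-1$, every $x\notin B$ with $\mu(x)\ne0$ satisfies
\[
\E_Z\Psi_Z(x)\sign\mu(x)\ge3/4-2^{J+1}2^{-J-3}=1/2 .
\]
Lemma \ref{le:sample} gives $\E\,\Ex(f)\le\nu(B)+(J+2)/n$. If $Z$ is deterministic, then $B=B_Z$. In general, Markov's inequality and Fubini's theorem give $\nu(B)\le2^{J+3}\E_Z\nu(B_Z)$.
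\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rates}]
We may assume $\Lambda\le n$. Let $j$ be maximal with $2^{j(\beta(2-\vartheta)+\rho)}\le n/\Lambda$, so that $jd\le J^2$. Subdivide every dyadic cube that meets both classes, stopping at side $2^{-j}$. By Assumption \ref{as:box} this pruning has at most $C2^{j\rho}$ leaves. Leaves that meet at most one class can be labeled without error, and $\Delta\le d2^{-j}$ on the others. So some labeling $g$ has $\Ex(g)\le c_\beta(d2^{-j})^\beta$. Theorem \ref{th:oracle} gives the upper bound.

The lower bound is a standard application of Assouad's lemma \citep[Theorem 2.12]{Tsybakov09}. Choose families $\mathcal K_i$ of $2^{\lfloor(i-1)\rho\rfloor}$ dyadic cubes of side $2^{-i}$, with $\mathcal K_1=\{[0,1/2)^d\}$ and each cube of $\mathcal K_{i+1}$ inside a cube of $\mathcal K_i$. For $j\ge1$ define $a$ by $a^{1+\alpha}=2^{-(j+1)\beta}$. Spread mass $a^\alpha/2$ equally over the centers of the cubes of $\mathcal K_j$, and put the rest at $(1,\dots,1)$. Let $\mu=\pm a$ on each of these cubes and $\mu=1$ elsewhere.

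For all choices of signs, the three assumptions hold with $c_\alpha=c_\rho=1$ and $c_\beta=2^\beta$. Changing one sign changes the law of an observation by at most $a^{2+\alpha}/|\mathcal K_j|$ in squared Hellinger distance. Take the least $j$ with $na^{2+\alpha}\le|\mathcal K_j|$. The minimax excess risk is then at least $ca^{1+\alpha}\asymp n^{-\beta/(\beta(2-\vartheta)+\rho)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:price}]
For the upper bound it suffices to consider $p\le n$. Cutting a pruning with $p$ leaves at depth $J^2\ge L$ costs at most $2p/n$ in excess risk. Theorem \ref{th:oracle} with $\alpha=0$ gives $\Pi_n(f)\le C\Lambda\le C'L^{5/2}4^{\sqrt L}$.

For the lower bounds, let $f=\sign V$ be label-blind and $\Pi=\max\{1,\Pi_n(f)\}$. Use the family of Section \ref{sec:depth} with
\[
\varepsilon=1/L,\qquad\theta=\varepsilon/16,\qquad a=a_\ell=L^5\sqrt{\Pi2^\ell/n}.
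\]
Call $\ell\ge0$ \emph{admissible} if $a_\ell\le1/2$. This implies $\ell\le L$. If $0$ is not admissible, then $\Pi>n/(4L^{10})$ and both lower bounds hold. Assume from now on that it is admissible.

\emph{Step 1: fixing the weights.} The law of $(x,X_1,\dots,X_n,Z)$ is the same under all $\QQ_\ell$. Let $e_\ell$ be the conditional $\QQ_\ell$-probability of $V(x)\le0$ given these variables. By \eqref{eq:red1} and the definition of $\Pi$, $\E e_\ell\le32L^{-4}$. Markov's inequality and a union bound show that, with probability at least $1/2$,
\begin{equation}\label{eq:fix}
\begin{aligned}
e_\ell&\le256L^{-3}&&\text{for all admissible }\ell,\\
\#\{i:X_i\in A_\ell(x)\}&\le8Ln2^{-\ell}&&\text{for all }\ell\le L .
\end{aligned}
\end{equation}
Fix such a realization. The weights $w_I=w_I(x)$ are now numbers. Define $v$ and $N$ from them as in Proposition \ref{pr:anti}. Let $\mathcal I_\ell$ be the family of nonempty sets $I$ with at least $|I|/4$ points in $A_\ell(x)$. These families decrease in $\ell$. Put
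\[
H_\ell=\sum_{I\notin\mathcal I_\ell}w_I,\qquad
W_\ell=\sum_{I\in\mathcal I_\ell}w_I\min\{1,2a_\ell\sqrt{|I|}\}.
\]

\emph{Step 2: the signal must exceed the noise and the coarse votes.} Under $\QQ_0$ all labels have mean $a_0$. For large $L$, Proposition \ref{pr:anti}(a) and \eqref{eq:fix} force
\begin{equation}\label{eq:noise}
N<C_0W_0 .
\end{equation}
In particular $W_0>0$. We next show that, for admissible $\ell$,
\begin{equation}\label{eq:signal}
W_\ell\ge(1-2\varepsilon)H_\ell .
\end{equation}
Let $\tilde Y_i$ be i.i.d.\ signs with mean $a_\ell$, independent of the marking. We may take $Y_i=\tilde Y_i$ in marked cells and $Y_i=-1$ elsewhere. Let $\tilde V$ be the sum $\sum_{I\in\mathcal I_\ell}w_IF_I$ computed from the $\tilde Y_i$.

A set $I\notin\mathcal I_\ell$ has $F_I=-1$ unless at least a quarter of its points lie in marked cells other than $A_\ell(x)$. This exception has probability at most $4\theta=\varepsilon/4$. So with probability at least $1/2$ over the marking, the exceptional sets have total weight at most $\varepsilon H_\ell/2$. As $Y_i\le\tilde Y_i$, we then have $V(x)\le\tilde V-(1-\varepsilon)H_\ell$.

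Independently, $\tilde V\le(1+\varepsilon)W_\ell$ with probability at least $c_0\varepsilon^2$, by Proposition \ref{pr:anti}(b). If $(1+\varepsilon)W_\ell\le(1-\varepsilon)H_\ell$, we would get $e_\ell\ge c_0L^{-2}/2$. This contradicts \eqref{eq:fix} for large $L$, and \eqref{eq:signal} follows.

\emph{Step 3: fine votes carry little signal.} Let $\ell\le\ell'\le L$. By Cauchy--Schwarz and \eqref{eq:fix},
\[
\sum_{I\in\mathcal I_{\ell'}}w_I\sqrt{|I|}\le4\sum_{i:X_i\in A_{\ell'}(x)}v_i\le4N\sqrt{8Ln2^{-\ell'}} .
\]
Hence $\mathcal I_{\ell'}$ contributes at most $23L^{11/2}\sqrt\Pi\,2^{-(\ell'-\ell)/2}N$ to $W_\ell$. Let $R$ be the least integer with $2^R\ge L^7\sqrt\Pi$. Using \eqref{eq:noise}, for large $L$ we obtain
\begin{equation}\label{eq:rec}
W_\ell\le H_{\ell'}-H_\ell+\frac\varepsilon4\,2^{R-(\ell'-\ell)/2}\,W_0 .
\end{equation}

\emph{Step 4: the weight must double over ever shorter ranges.} Suppose that $(R+3)^2\le L$. Define $j_0=2R$ and $j_{u+1}=j_u+2(R-u)$ for $u=0,\dots,R$. Then
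\[
j_{R+1}=j_R=R^2+3R\le L-2R .
\]
All these depths are admissible, because $a_\ell\le L^{-2}2^{R+(\ell-L)/2}$. Taking $(\ell,\ell')=(0,j_0)$ in \eqref{eq:rec} gives $H_{j_0}\ge W_0/2$.

Let $u\le R$ and assume $H_{j_u}\ge(2-3\varepsilon)^uW_0/2$. Since $u\le\sqrt L$, this implies $H_{j_u}\ge2^uW_0/4$. Then \eqref{eq:signal} and \eqref{eq:rec} give
\[
(1-2\varepsilon)H_{j_u}\le H_{j_{u+1}}-H_{j_u}+\tfrac\varepsilon42^uW_0\le H_{j_{u+1}}-(1-\varepsilon)H_{j_u}.
\]
By induction, $H_{j_{u+1}}\ge(2-3\varepsilon)H_{j_u}>0$ for all $u\le R$. For $u=R$ this contradicts $j_{R+1}=j_R$. Therefore $R>\sqrt L-3$, and
\[
\Pi>4^{R-1}L^{-14}>4^{\sqrt L-4}L^{-14}.
\]
For large $L$ the right side exceeds $1$, so $\Pi=\Pi_n(f)$.

\emph{Step 5: averaging forests.} Suppose only singletons have positive weight, and let $H$ be the total weight. Let $\ell$ be the largest admissible depth, so that $n2^{-\ell}<8L^{10}\Pi$. By \eqref{eq:signal}, $H-H_\ell\ge W_\ell\ge H_\ell/2$. Using \eqref{eq:fix}, \eqref{eq:noise} and $W_0=2a_0H$, we find
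\[
H/3\le H-H_\ell=\sum_{i:X_i\in A_\ell(x)}v_i\le8L^{11/2}\sqrt\Pi\,N\le16C_0L^{21/2}\,\Pi H/\sqrt n .
\]
Since $H>0$, this gives $\Pi\ge L^{-11}\sqrt n$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:best}]
Write $D=D_k$.

(a) Condition on the subspaces of all candidates. Call a group \emph{informed} if one of its subspaces contains a fixed set of $s$ coordinates on which $\mu$ depends. The selected tree minimizes the empirical risk over all labelings of the $k$ grids in its group. On one grid, the largest deviation between empirical and true risk has expectation at most
\[
\frac12\sum_A\E\Big|\frac1n\sum_iY_i\eins_A(X_i)-\int_A\mu\,d\PP_X\Big|
\le\frac12\sum_A\sqrt{\PP_X(A)/n}\le\frac12(nh^D)^{-1/2}.
\]
On a grid that contains the relevant coordinates, $|\mu|\le h^\gamma$ in every cell where $\mu$ changes sign. So an informed group has
\begin{equation}\label{eq:informed}
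\E\,\Ex(g_t)\le h^\gamma+k(nh^D)^{-1/2}.
\end{equation}

The groups are informed independently, each with probability $1-(1-\pi_D)^k=:1/2+2\kappa$, where $\kappa>0$. With probability at least $1-e^{-2\kappa^2m}$, at least $(1/2+\kappa)m$ groups are informed. Suppose this happens and $f(x)\ne\sigma:=\sign\mu(x)\ne0$. Then $\sum_t(1-\sigma g_t(x))/2\ge m/2$, and the informed groups contribute at least $\kappa m$ to this sum. Integrating against $\nu$ gives
\[
\E\,\Ex(f)\le\kappa^{-1}\big(h^\gamma+k(nh^D)^{-1/2}\big)+e^{-2\kappa^2m},
\]
which proves (a).

(b) By minimality of $D$, $(1-\pi_{D-1})^k\ge1/2$. The inequality is strict, because $2^{1/k}$ is irrational. Choose a small $\theta>0$ with
\[
(1-\pi_{D-1}-3\theta)^k=:1/2+\kappa>1/2 .
\]
Use Section \ref{sec:vars} with $M=16d$ and $h=1/\lceil n^{1/(2\gamma+D)}\rceil$. With $r_n=n^{2\gamma/(2\gamma+D)}$ we have $nh^D\le r_n$ and $b^2r_n\ge2^{-8}$.

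Consider one candidate, and put $I=I_Z(x)$. Except with $\QQ$-probability at most $2^d(1+8d)/K$, we have $|I|\ge Kr_n$ and at most $Kr_n/(8d)$ indices are close. If $G_I$ also holds, at least $|I|/(8d)$ points of $I$ lie in unmarked blocks. Then $\sum_{i\in I}Y_i$ has conditional mean at most $-|I|b/(16d)$. By Hoeffding's inequality it is nonnegative with probability at most $\exp(-K/(2^{17}d^2))$. For large $K$, Lemma \ref{le:cold} thus gives
\[
\QQ(g_Z(x)\ne-1)\le\pi_{D-1}+3\theta .
\]

Let $\mathcal G$ be the $\sigma$-field generated by $S$, $\xi$ and the data, and put $q(Z)=\QQ(g_Z(x)\ne-1\mid\mathcal G,Z)$. Given $\mathcal G$, the candidates are i.i.d.\ and independent of $x$, and the selection does not depend on $x$. For the candidates $Z_1,\dots,Z_k$ of group $t$, it follows that
\begin{align*}
\QQ(g_t(x)\ne-1)&\le\E\max_jq(Z_j)\le1-\E\prod_j(1-q(Z_j))\\
&=1-\E\big(1-\E[q(Z)\mid\mathcal G]\big)^k\le1/2-\kappa,
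\end{align*}
where the last step is Jensen's inequality. The total vote is nonnegative only if at least half of the trees do not vote $-1$. By Markov's inequality this has probability at most $1-2\kappa$. Now \eqref{eq:red2} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:blind}]
A single $(d,h)$-subspace tree is an averaging forest, so \eqref{eq:informed} with $k=1$ and $D=d$ gives the upper bound in (a). The other upper bounds are Theorem \ref{th:best}(a) with $k=1$. For the lower bounds we use Section \ref{sec:vars}, with $D=d$ in (a) and $D=D_1$ in (b) and (c).

\emph{Step 1: changing the close labels.} Let $\QQ'$ be the experiment $\QQ$ with the mean of every close label changed to $-b$. Each change contributes at most $8b^2$ to the Kullback--Leibler divergence. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\|\QQ-\QQ'\|_{\mathrm{TV}}\le2b\sqrt{2^dnh^D}=\tfrac14\sqrt{2^dnh^{2\gamma+D}} .
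\end{equation}
We work under $\QQ'$, conditionally on $x,X_1,\dots,X_n,Z$. The weights are then fixed, and expectations are over $S$, $\xi$ and the labels. Given $(S,\xi)$, cold labels have mean $-b$ and all others have mean in $[-b,a]$. Define $\omega_I$ as in Proposition \ref{pr:anti}.

\emph{Step 2: from means to probabilities.} Let $V'$ be the sum of $w_IF_I$ over a fixed family of sets, and $W'$ the corresponding sum of $w_I\omega_I$. Let $\zeta_S$ be a function of $S$ with $\E\zeta_S\le0$. For $c_2\in(0,1]$ we claim that
\begin{equation}\label{eq:meanprob}
\E V'\le-c_2W'\quad\Longrightarrow\quad
\Pr(\zeta_S+V'\le0)\ge c_3:=\frac{c_0c_2^4}{20\binom ds}.
\end{equation}
Indeed, some value of $S$ satisfies $\zeta_S+\E[V'\mid S]\le-c_2W'$. The variable $\E[V'\mid S,\xi]$ lies in $[-W',W']$. By Cantelli's inequality, it is at most $\E[V'\mid S]+c_2W'/2$ with probability at least $c_2^2/5$ given $S$. Proposition \ref{pr:anti}(b) with $\varepsilon=c_2/2$, applied given $(S,\xi)$, completes the claim.

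\emph{Step 3: proof of (a).} Take $\theta=1/(4d)$ and $M=4d$. Since $\pi_{d-1}\le1-1/d$, Lemma \ref{le:cold} shows that each index is cold with probability at least $1/(2d)$. Hence
\[
\E F_{\{i\}}\le a-b/(2d)=-\omega_{\{i\}}/(8d).
\]
Apply \eqref{eq:meanprob} with $V'=V(x)$ and $\zeta=0$. Choose $h$ of order $n^{-1/(2\gamma+D)}$, with a constant so small that \eqref{eq:tv} is at most $c_3/2$. Then \eqref{eq:red2} gives (a).

\emph{Step 4: small leaves.} Let $z_0=c_1/(64dC_1)$. Call $I$ \emph{small} if $a\sqrt{|I|}\le z_0$, and \emph{large} otherwise. Suppose $M\ge1/z_0$ and $\theta\le1/8$. Since $\pi_{D-1}\le1/2$, the event $G_I$ has probability at least $1/4$.

Let $r=|I|$. On $G_I$, the expected vote can only increase if we raise the cold means to $-\omega_I/(2\sqrt r)$ and the other means to $a$. To bound the result, start from zero means, first lower the cold ones, and then raise the others. Parts (b) and (a) of Lemma \ref{le:maj} give
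\[
\E[F_I\mid S,\xi]\le-\frac{c_1\omega_I}{8d}\eins_{G_I}+C_1a\sqrt r ,
\]
where off $G_I$ only part (a) is used. A small set has $a\sqrt r\le z_0\omega_I$. Therefore
\begin{equation}\label{eq:small}
\E F_I\le-\frac{c_1}{64d}\,\omega_I\qquad\text{for all small }I.
\end{equation}

\emph{Step 5: proof of (b).} Let $\kappa=1/2-\pi_{D-1}>0$ and $\theta=\kappa/4$. On $G_I$ the sum $\sum_{i\in I}Y_i$ has conditional mean at most $-|I|b/(8d)$. If $I$ is large, Hoeffding's inequality gives
\begin{equation}\label{eq:large}
\Pr(F_I\ne-1\mid S,\xi)\le\exp\big(-M^2z_0^2/(128d^2)\big)\qquad\text{on }G_I .
\end{equation}
Choose the constant $M\ge1/z_0$ so that this is at most $\kappa/4$. As $\Pr(G_I)\ge1/2+\kappa/2$, every large $I$ satisfies $\E F_I\le-\kappa/2\le-\kappa\omega_I/2$. Together with \eqref{eq:small}, this lets us apply \eqref{eq:meanprob} with $V'=V(x)$ and $\zeta=0$. We conclude as in Step 3.

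\emph{Step 6: proof of (c).} Take
\[
\theta=1/8,\qquad M=\lceil\log^2n\rceil,\qquad h=1/\lceil(nM^d)^{1/(2\gamma+D)}\rceil .
\]
Then \eqref{eq:tv} tends to zero. Since $nh^D$ grows polynomially, Chernoff's bound shows that, with probability tending to one, every grid cube in any $D$ coordinates contains at most $2nh^D$ sample points. Assume this.

For a large $I$, let $T_I$ be the set of coordinates in which some $M$ grid intervals contain at least $(1-\frac1{2d})|I|$ points of $I$. If $|T_I|\ge D$, then
\[
|I|/2\le2M^Dnh^D\le1/(32b^2).
\]
For large $n$ this contradicts $|I|>M^2z_0^2/b^2$. So $|T_I|\le D-1$.

Suppose $j\in S\setminus T_I$. Discard the points of $I$ in the $M$ most populated intervals of coordinate $j$. More than $|I|/(2d)$ points remain, and each block contains at most $|I|/M$ of them. By Hoeffding's inequality for the marks, $G_I$ fails with probability at most $\theta^{-1}\exp(-M/(32d^2))$ given $S$. The factor $\theta^{-1}$ accounts for conditioning on the block of $x$.

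Combine this with \eqref{eq:large} and take a union bound over the polynomially many trees. With probability tending to one, every large $I$ with $w_I>0$ and $S\not\subset T_I$ has $F_I=-1$. On that event $V(x)\le\zeta_S+V'$, where $V'$ is the vote of the small sets and
\[
\zeta_S=\sum_{I\text{ large}}w_I\big(2\cdot\eins_{\{S\subset T_I\}}-1\big).
\]
Since $\pi_{D-1}=1/2$, we have $\E\zeta_S\le0$. By \eqref{eq:small}, \eqref{eq:meanprob} and \eqref{eq:tv}, $\QQ(V(x)\le0)\ge c_3-o(1)$. Finally $a=h^\gamma/(8M)\ge cn^{-\gamma/(2\gamma+D)}(\log n)^{-d-2}$, and \eqref{eq:red2} proves (c).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two uses of the score in a best-scored forest have different values. Choosing the size of the trees can be left to the vote, at a loss in sample size of $4^{\sqrt{\log_2n}}$ up to logarithmic factors. Choosing among candidates cannot: under sparsity it lowers the effective dimension from $D_1$, the best that label-blind forests achieve, to $D_k$.

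Two cases remain open. When $\pi_{D_1-1}=1/2$, our lower bound covers only forests of polynomial size. We also do not know whether the leaf-size condition \eqref{eq:leaf} can be removed when the score is the empirical risk.

\begin{thebibliography}{99}
\small
\bibitem[Arlot and Genuer(2014)]{Arlot14} Arlot, S. and R. Genuer (2014). Analysis of purely random forests bias. arXiv:1407.3939.
\bibitem[Balsubramani et~al.(2019)]{Balsubramani19} Balsubramani, A., S. Dasgupta, Y. Freund, and S. Moran (2019). An adaptive nearest neighbor rule for classification. \emph{NeurIPS 32}.
\bibitem[Bettinger et~al.(2025)]{Bettinger25} Bettinger, J., F. Portier, and A. Saumard (2025). A theory of shape regularity for local regression maps. arXiv:2501.18204.
\bibitem[Biau(2012)]{Biau12} Biau, G. (2012). Analysis of a random forests model. \emph{J. Mach. Learn. Res. 13}.
\bibitem[Biau et~al.(2008)]{Biau08} Biau, G., L. Devroye, and G. Lugosi (2008). Consistency of random forests and other averaging classifiers. \emph{J. Mach. Learn. Res. 9}.
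\bibitem[Blanchard et~al.(2007)]{Blanchard07} Blanchard, G., C. Sch\"afer, Y. Rozenholc, and K.-R. M\"uller (2007). Optimal dyadic decision trees. \emph{Mach. Learn. 66}.
\bibitem[Breiman(2000)]{Breiman00} Breiman, L. (2000). Some infinity theory for predictor ensembles. Technical report, UC Berkeley.
\bibitem[Breiman(2001)]{Breiman01} Breiman, L. (2001). Random forests. \emph{Mach. Learn. 45}.
\bibitem[Cannings and Samworth(2017)]{Cannings17} Cannings, T. I. and R. J. Samworth (2017). Random-projection ensemble classification. \emph{J. R. Stat. Soc. B 79}.
\bibitem[Donoho and Johnstone(1998)]{Donoho98} Donoho, D. L. and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist. 26}.
\bibitem[Gao and Zhou(2020)]{Gao20} Gao, W. and Z.-H. Zhou (2020). Towards convergence rate analysis of random forests for classification. \emph{NeurIPS 33}.
\bibitem[Hang et~al.(2019)]{Hang19} Hang, H., X. Liu, and I. Steinwart (2019). Best-scored random forest classification. arXiv:1905.11028.
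\bibitem[Helmbold and Schapire(1997)]{Helmbold97} Helmbold, D. P. and R. E. Schapire (1997). Predicting nearly as well as the best pruning of a decision tree. \emph{Mach. Learn. 27}.
\bibitem[Ho(1998)]{Ho98} Ho, T. K. (1998). The random subspace method for constructing decision forests. \emph{IEEE Trans. Pattern Anal. Mach. Intell. 20}.
\bibitem[Hoeffding(1963)]{Hoeffding63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc. 58}.
\bibitem[Klusowski(2021)]{Klusowski21} Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. \emph{AISTATS}. arXiv:1805.02587.
\bibitem[Lepski(1990)]{Lepski90} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl. 35}.
\bibitem[Mourtada et~al.(2020)]{Mourtada20} Mourtada, J., S. Ga\"iffas, and E. Scornet (2020). Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist. 48}.
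\bibitem[Scott and Nowak(2006)]{Scott06} Scott, C. and R. D. Nowak (2006). Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory 52}.
\bibitem[Steinwart and Scovel(2007)]{Steinwart07} Steinwart, I. and C. Scovel (2007). Fast rates for support vector machines using Gaussian kernels. \emph{Ann. Statist. 35}.
\bibitem[Tan et~al.(2022)]{Tan22} Tan, Y. S., A. Agarwal, and B. Yu (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. \emph{AISTATS}.
\bibitem[Tian and Feng(2021)]{Tian21} Tian, Y. and Y. Feng (2021). RaSE: Random subspace ensemble classification. \emph{J. Mach. Learn. Res. 22}.
\bibitem[Tsybakov(2004)]{Tsybakov04} Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist. 32}.
\bibitem[Tsybakov(2009)]{Tsybakov09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
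\bibitem[Xu et~al.(2026)]{Xu26} Xu, Z., S. Ghosh, and Y. S. Tan (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
\bibitem[Yang(1999)]{Yang99} Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence. \emph{IEEE Trans. Inform. Theory 45}.
\end{thebibliography}

\end{document}
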